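# A Direct Proof of the Treewidth Lower Bound for Inference in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in a Bayesian network takes polynomial time once the treewidth $w$ of its moralised graph is fixed, but the degree of the polynomial grows with $w$. Kwisthout, Bodlaender and van der Gaag showed that an algorithm for arbitrary networks, with variables of any cardinality, cannot achieve degree $o(w/\log w)$ unless the Exponential Time Hypothesis (ETH) fails. In this paper, we prove their theorem, with $o(w)$ in place of $o(w/\log w)$, by a single elementary reduction from 3SAT. The proof uses no earlier lower bound, no graph embedding and no sparsification. It is also independent of the recently announced refutations of the ETH, and the same construction gives the bound under the hypothesis that $k$-CLIQUE has no $g(k)\cdot N^{o(k)}$-time algorithm.

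## 1 INTRODUCTION

The cost of probabilistic inference in a Bayesian network depends strongly on the treewidth of the network's moralised graph. Although inference is NP-hard in general [1], junction-tree propagation [2] handles a network $\mathcal{B}$ of treewidth $w$ in time $\|\mathcal{B}\|^{O(w)}$, given an optimal tree-decomposition. Kwisthout, Bodlaender and van der Gaag [3] asked whether a general-purpose algorithm could do substantially better. Their main theorem states that lowering the exponent to $o(w/\log w)$ would refute the Exponential Time Hypothesis (ETH), even if the running time may include any computable factor that depends on the moralised graph.

Their proof has two parts. The first is Marx's lower bound for binary constraint satisfaction [4], which rests on a theorem about embeddings into graphs of large treewidth. The second is a treewidth-preserving translation of constraint-satisfaction instances into Bayesian networks. Simpler proofs of Marx's bound have since been given by Karthik, Marx, Pilipczuk and Souza [5], for a class of expanders, and by Curticapean, Döring, Neuen and Wang [6].

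The shortest route that we can assemble from the literature replaces Marx's bound by the lower bound for CLIQUE of Chen, Huang, Kanj and Xia [7]; see also [8, Theorem 6.5]. Combined with the translation of [3], this already removes the logarithm, so we do not claim the sharper exponent as a discovery. Like the other routes, however, it passes through intermediate problems and depends on the Sparsification Lemma of Impagliazzo, Paturi and Zane [9].

In this paper, we show that none of these tools is needed. We translate a formula directly into a network that consists of a few many-valued roots and one chain of binary nodes. The proof then amounts to writing down one tree-decomposition and counting table entries.

Two preprints refuting the ETH have recently been announced; Lampis and Vasilakis [10] give an account. If they are correct, every statement that ends in "then the ETH fails" follows from them, by way of an actual sub-exponential algorithm for 3SAT. We neither use nor assess these preprints. Because of them, we add a corollary that bases the same bound on a hypothesis about CLIQUE which [10] lists as still standing.

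Section 2 fixes our definitions. Section 3 states the theorem of [3] and explains the ideas that we use and where they come from. The complete proof is in Section 4, and Section 5 closes with some remarks on its scope.

## 2 PRELIMINARIES

We recall the few notions that the proof requires, mostly in the notation of [3].

### 2.1 Bayesian networks

A Bayesian network $\mathcal{B}$ consists of a directed acyclic graph $\mathbf{G}_\mathcal{B}$, whose nodes are stochastic variables, and a table $\Pr(X\mid\pi(X))$ for each node $X$ with parents $\pi(X)$. The joint distribution is the product of these tables. As in [3], a variable may have any finite number of values.

We write $\|\mathcal{B}\|$ for the length of the network's encoding, in which tables are listed in full and probabilities are fractions written in binary. Any encoding that can be computed from this one in polynomial time would serve as well; it would change only the constant 4 in the exponents of Section 4. We study the following problem.

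POSITIVE INFERENCE
**Instance:** A Bayesian network $\mathcal{B}$, a value $x$ of one of its variables, and a possibly empty assignment $\mathbf{e}$ of evidence.
**Question:** Is $\Pr(x\mid\mathbf{e})$ positive?

The *moralised graph* $\mathbf{G}^{\mathbf{M}}$ of a directed acyclic graph $\mathbf{G}$ is the undirected graph in which two nodes are adjacent if one is a parent of the other or if they have a common child. A *tree-decomposition* of an undirected graph is a tree of node sets, called bags, such that

- every node and every edge lies within some bag;
- the bags containing any given node form a subtree.

Its width is the size of its largest bag minus one, and the *treewidth* $\mathrm{tw}$ of the graph is the least width of a tree-decomposition. Every clique lies within a bag, so a graph with a clique on $k$ nodes has treewidth at least $k-1$.

### 2.2 Complexity theory

Our reduction starts from the following problem.

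3SAT
**Instance:** A conjunction $\varphi$ of distinct clauses over $n$ Boolean variables, each clause having at most three literals.
**Question:** Is $\varphi$ satisfiable?

Such a formula has $O(n^3)$ clauses, and we assume no better bound. The ETH [11] asserts that, for some $\varepsilon>0$, no algorithm decides 3SAT in time $O(2^{\varepsilon n})$. As usual, an exponent $o(w)$ in a running time stands for a function $h(w)$ with $h(w)/w\to 0$ as $w\to\infty$.

## 3 THE BASIC APPROACH

The result to be proved is Theorem 2 of [3]. It says that the ETH fails if, for some computable function $f$, an algorithm decides all instances of POSITIVE INFERENCE in time

$$f(\mathbf{G}_\mathcal{B}^{\mathbf{M}})\cdot\|\mathcal{B}\|^{o(w/\log w)},\qquad\text{where } w=\mathrm{tw}(\mathbf{G}_\mathcal{B}^{\mathbf{M}}).\tag{1}$$

The obstacle is the factor $f$. In Cooper's reduction from 3SAT [1], the graph grows with the formula, so this factor can exceed the cost of trying all truth assignments. We therefore keep the graph fixed and store the whole formula in the tables.

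To this end, we divide the Boolean variables into $k$ blocks and represent each block by one root. A clause involves at most three blocks, so one test for each triple of blocks suffices to check the formula. Each test has a table of about $2^{3n/k}$ entries, and linking the tests in a chain keeps the treewidth within one of $k$. An exponent $o(k)$ then gives an arbitrarily small multiple of $n$ in the exponent for 3SAT.

This also explains why sparsification disappears. The usual reductions to CLIQUE or to binary constraints form blocks of clauses, or of vertices representing clauses, and so must first reduce the number of clauses to $O(n)$. A node of a Bayesian network can inspect three blocks of variables at once, and its table has the same size however many clauses it checks.

The ingredients are known. Uniform roots and a chain of conjunctions go back to Cooper [1]. Listing the assignments to blocks of variables is the split-and-list technique used by Williams [12], and testing triples of blocks is the standard reduction from MAX-3-SAT to hyperclique problems [13]. Karthik et al. [5] point out that fixing $k$ removes technicalities. Lokshtanov, Marx and Saurabh [14] observed for other problems that treewidth lower bounds can avoid sparsification. Our contribution is to combine these ideas into a proof of the theorem of [3] from the definitions alone.

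## 4 THE COMPLEXITY RESULT

We first define the graph, which depends only on an integer $k\geq 3$.

**Definition 1** *Let $m=\binom{k}{3}$, and let $\mathbf{T}_1,\ldots,\mathbf{T}_m$ be the three-element subsets of $\{X_1,\ldots,X_k\}$ in lexicographic order. The directed acyclic graph $\mathbf{G}_k$ has the nodes $X_1,\ldots,X_k$ and $A_0,\ldots,A_m$. The nodes $X_i$ and $A_0$ have no parents, and $\pi(A_j)=\mathbf{T}_j\cup\{A_{j-1}\}$ for $j=1,\ldots,m$.*

Given a 3SAT instance $\varphi$ with $n$ variables, we build a network $\mathcal{B}_\varphi$ on $\mathbf{G}_k$. Put $b=\lceil n/k\rceil$, add $kb-n$ unused variables, and divide the variables into $k$ blocks of size $b$. The values of $X_i$ are the $2^b$ truth assignments to the $i$th block, each with probability $2^{-b}$.

Let $\varphi_j$ be the conjunction of those clauses whose variables all lie in the three blocks represented by $\mathbf{T}_j$; an empty conjunction is true. The nodes $A_j$ take the values TRUE and FALSE. We set $\Pr(A_0=\text{TRUE})=1$. For $j\geq1$, a value $a$ of $A_{j-1}$ and an assignment $\mathbf{t}$ to $\mathbf{T}_j$, we set

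$$\Pr(A_j=\text{TRUE}\mid a,\mathbf{t})=\begin{cases}1&\text{if } a=\text{TRUE and }\mathbf{t}\text{ satisfies }\varphi_j,\\0&\text{otherwise.}\end{cases}$$

**Example 1** *Take $k=4$, the blocks $\{y_1,y_2\},\{y_3,y_4\},\{y_5,y_6\},\{y_7,y_8\}$, and the formula*

$$(y_1\vee\neg y_3\vee y_5)\wedge(\neg y_1\vee y_2\vee y_7)\wedge(y_4\vee\neg y_6\vee\neg y_8).$$

*The nodes $A_1,\ldots,A_4$ inspect the triples of blocks $123$, $124$, $134$ and $234$, respectively. The first clause is tested by $A_1$, the second by both $A_2$ and $A_3$, and the third by $A_4$.*

The first theorem collects the three properties of the construction that we need.

**Theorem 1** *For every fixed $k\geq 3$:*

*(a) $k-1\leq\mathrm{tw}(\mathbf{G}_k^{\mathbf{M}})\leq k+1$;*

*(b) $\Pr(A_m=\mathrm{TRUE})>0$ in $\mathcal{B}_\varphi$ if and only if $\varphi$ is satisfiable;*

*(c) $\mathcal{B}_\varphi$ can be constructed in time $O(2^{4n/k})$, and hence $\|\mathcal{B}_\varphi\|=O(2^{4n/k})$, with constants that depend only on $k$.*

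**Proof.** (a) Arrange the bags $\{X_1,\ldots,X_k,A_{j-1},A_j\}$, for $j=1,\ldots,m$, in a path. Each node lies in a bag together with all its parents, so every edge of the moralised graph is covered. The bags containing any given node are consecutive. We thus have a tree-decomposition of width $k+1$. For the lower bound, any two of $X_1,\ldots,X_k$ have a common child, so these $k$ nodes form a clique in $\mathbf{G}_k^{\mathbf{M}}$.

(b) The values of $X_1,\ldots,X_k$ together form a uniformly random truth assignment. By induction on $j$, the node $A_j$ is TRUE exactly when this assignment satisfies $\varphi_1\wedge\cdots\wedge\varphi_j$. Every clause meets at most three blocks and therefore occurs in some $\varphi_j$. Hence $\Pr(A_m=\text{TRUE})$ is the fraction of truth assignments that satisfy $\varphi$.

(c) There are $k+m+1$ tables, each with at most $2^{3b+2}$ entries. Every entry is $0$, $1$ or $2^{-b}$, and can be computed and written in time polynomial in $n$. Since $k$ is fixed and $b<n/k+1$, the total time is $2^{3n/k}\cdot\mathrm{poly}(n)=O(2^{4n/k})$. □

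The main result follows by choosing $k$ large enough.

**Theorem 2** *Let $f$ be any function, computable or not, and let $h(w)=o(w)$. Suppose that an algorithm decides all instances of* POSITIVE INFERENCE *without evidence in time*

$$f(\mathbf{G}_\mathcal{B}^{\mathbf{M}})\cdot\|\mathcal{B}\|^{h(\mathrm{tw}(\mathbf{G}_\mathcal{B}^{\mathbf{M}}))}.$$

*Then, for every $\varepsilon>0$,* 3SAT *can be decided in time $O(2^{\varepsilon n})$; that is, the* ETH *fails.*

**Proof.** Replacing $h$ by $\max(h,1)$, we may assume that $h\geq 1$. Put $d_k=h(\mathrm{tw}(\mathbf{G}_k^{\mathbf{M}}))$. By Theorem 1(a), we have $d_k/k\to0$. Given $\varepsilon>0$, we can therefore fix $k\geq3$ with $4d_k/k\leq\varepsilon$.

To decide a formula $\varphi$, construct $\mathcal{B}_\varphi$ and ask the algorithm whether $\Pr(A_m=\text{TRUE})>0$. The answer is correct by Theorem 1(b). The numbers $f(\mathbf{G}_k^{\mathbf{M}})$ and $d_k$ are constants, because $\mathbf{G}_k$ does not depend on $\varphi$. By Theorem 1(c), the total time is

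$$O(2^{4n/k})+f(\mathbf{G}_k^{\mathbf{M}})\cdot\bigl(O(2^{4n/k})\bigr)^{d_k}=O(2^{4d_kn/k})=O(2^{\varepsilon n}).\qquad\square$$

An exponent that is $o(w/\log w)$ is also $o(w)$. Every algorithm with running time (1) thus meets the assumption of Theorem 2, and the proof of the theorem of [3] is complete.

The following corollary is not part of that proof. It shows that the graphs $\mathbf{G}_k$ give a lower bound that does not depend on the fate of the ETH. The *$k$-CLIQUE hypothesis* states that no algorithm decides whether an $N$-vertex graph has a clique of size $k$ in time $g(k)\cdot N^{o(k)}$, for any computable $g$. The encoding of cliques below is the standard one from constraint satisfaction [8]. Closely related hardness results for networks with few, many-valued variables are due to Bodlaender, Donselaar and Kwisthout [15].

**Corollary 1** *If the assumption of Theorem 2 holds with a computable function $f$, then the $k$-*CLIQUE *hypothesis fails.*

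**Proof.** Let $\mathbf{H}$ be a simple graph with $N$ vertices. We may assume that $3\leq k\leq N$, since the other cases are trivial. Build a network on $\mathbf{G}_k$ in which each $X_i$ is uniform over the vertices of $\mathbf{H}$ and $A_0$ is always TRUE. Let $A_j$ be TRUE exactly when $A_{j-1}$ is TRUE and the values of $\mathbf{T}_j$ form a triangle in $\mathbf{H}$.

Any two of the $X_i$ lie in a common triple. Hence $A_m$ is TRUE exactly when their values are $k$ distinct, pairwise adjacent vertices, and $\Pr(A_m=\text{TRUE})>0$ if and only if $\mathbf{H}$ has a clique of size $k$.

The network has $O(N^3)$ tables of at most $4N^3$ entries each, so it can be built in time $N^c$ for an absolute constant $c$. With $d_k$ as in the proof of Theorem 2, the total time is at most $(1+f(\mathbf{G}_k^{\mathbf{M}}))\cdot N^{cd_k}$. The first factor is computable from $k$, and $cd_k=o(k)$. □

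Some authors, including those of [10], require the convergence expressed by $o(\cdot)$ to have a computable rate. The corollary also holds when this convention is applied to both $h$ and the hypothesis, since $\mathrm{tw}(\mathbf{G}_k^{\mathbf{M}})$ differs from $k$ by at most one.

## 5 CONCLUSIONS

We have proved the theorem of Kwisthout, Bodlaender and van der Gaag by one reduction from 3SAT to inference on a fixed graph. The networks involved need no evidence, and each node has at most four parents. Under the ETH, or under the $k$-CLIQUE hypothesis when $f$ is computable, the argument excludes every exponent $o(w)$. This matches the exponent of junction-tree propagation up to a constant factor.

Two features that our statement shares with the original one cannot be dropped. First, variables must be allowed to have many values. If all variables are binary, the number of joint assignments depends on the graph alone, and the factor $f$ pays for enumerating them.

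Second, the bound concerns algorithms that accept all networks, or at least those on the graphs $\mathbf{G}_k$. With tables listed in full, it does not hold for every class of moralised graphs of unbounded treewidth. A childless node is adjacent only to its parents in the moralised graph. If that graph is complete, the node's table therefore has an entry for every joint assignment, and enumeration takes time polynomial in $\|\mathcal{B}\|$. We have not attempted to determine which restricted classes of graphs do admit fast inference.
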